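\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb}

\def\RR{{\mathbb{R}}}
\def\TT{{\mathcal{T}}}
\newcommand{\iv}[2]{[\![#1,#2]\!]}
\newcommand{\PF}{\mathrm{PF}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\Med}{\mbox{$K$-$\alpha$-Med}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\par\noindent\textbf{Proof}: }{\hfill$\square$\par\medskip}

\title{k-medoids and p-median clustering with non-dominated medoids are solvable in polynomial time in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The k-medoids and p-median problems are NP-hard in the plane, and polynomial when all the points lie on a two-dimensional Pareto front. This paper asks what happens when the points are arbitrary and only the medoids have to be non-dominated. The problem remains polynomial. For $N$ points, of which $M$ are non-dominated, a dynamic programming algorithm finds $K$ optimal medoids in $O(N\log N+M^2N+M^3(K^2+\log M))$ time, for any power of the Euclidean distance. The dominance hypothesis is essential. If the points to be served may lie on both sides of the front of candidate medoids, the problem is polynomial for a convex front and NP-hard for a front made of two convex pieces. Serving a Pareto front from dominated candidates is NP-hard too. Under the Exponential Time Hypothesis, both hard cases need time $(N+M)^{\Omega(\sqrt K)}$, which matches the known upper bound for arbitrary planar instances.
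\end{abstract}

\section{Introduction}

A bi-objective optimization method usually evaluates many more solutions than a decision maker can inspect, so that a few representatives have to be selected. Dupin, Nielsen and Talbi \cite{DNT} treat this selection as a clustering problem on the Pareto front (PF). They prove that optimal k-medoids and k-median clusters of a two-dimensional (2d) PF are intervals, and derive a cubic Dynamic Programming (DP) algorithm. For arbitrary planar points, such problems are NP-hard \cite{MS,Papa}.

In \cite{DNT}, the PF plays two roles: it is the set to be represented, and the set from which representatives are drawn. These roles have different motivations. A representative should be non-dominated, since nobody wishes to recommend a solution that is beaten on both objectives. The dominated points may nevertheless need to be represented. For instance, $N$ existing designs may have to be replaced by $K$ efficient ones with as little change as possible. This leads to the following question. \emph{Can an arbitrary planar set be clustered to optimality in polynomial time, if the medoids must belong to its PF?}

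This paper answers positively. No assumption is made on the dominated points, which can fill a two-dimensional region and form any number of successive fronts. The interval structure is then lost, since medoids that are far apart along the PF can compete for the same points. We prove that the cost decomposes along a binary tree of triples of medoids, and that the best tree is found in a single sweep over these triples.

We also determine how far the hypothesis can be relaxed. Calling \emph{clients} the points to be represented and \emph{sites} the candidate medoids, the results are as follows.

\begin{center}
\begin{tabular}{llll}
\hline
Sites & Clients & Complexity & \\
\hline
a 2d PF & the same PF & polynomial & \cite{DNT}\\
a 2d PF & any points dominating no site & polynomial & Theorem \ref{thPoly}\\
a convex or concave 2d PF & any points & polynomial & Theorem \ref{thPoly}\\
a 2d PF with two convex pieces & any points & NP-hard & Theorem \ref{thHard}\\
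dominated points & a 2d PF & NP-hard & Theorem \ref{thHard}\\
\hline
\end{tabular}
\end{center}

Section 2 states the problem, and section 3 reviews related work. Section 4 proves the decomposition of the cost, and section 5 shows how to compute its terms. Section 6 presents the DP algorithm and its complexity. Section 7 proves the hardness results. Section 8 concludes with open questions.

\section{Problem statement and notation}

Two objectives are minimized. A point of $\RR^2$ is written $z=(x_z,y_z)$, and $d$ is the Euclidean distance. A point $z$ \emph{dominates} $z'\neq z$ if $x_z\leqslant x_{z'}$ and $y_z\leqslant y_{z'}$, and \emph{strictly dominates} it if both inequalities are strict. As in \cite{DNT}, we write
\[
z\prec z' \iff x_z<x_{z'} \ \mbox{ and }\ y_z>y_{z'}.
\]
A \emph{2d PF} is a finite set totally ordered by $\prec$. It is \emph{convex} (resp.\ \emph{concave}) if the slopes of the segments joining consecutive points are non-decreasing (resp.\ non-increasing). The non-dominated points of a finite set $P\subset\RR^2$ form a 2d PF, denoted $\PF(P)$. It is obtained in $O(|P|\log|P|)$ time by sorting.

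\begin{definition}[$\Med$]
Let $\alpha>0$. Let $C\subset \RR^2$ be a set of $N$ clients, $F\subset\RR^2$ a set of $M$ sites, and $K\in\iv1M$. A \emph{selection} is a subset of $K$ sites. The problem $\Med(C,F)$ is to find a selection $S$ minimizing
\[
\sum_{z\in C}\ \min_{s\in S}\ d(z,s)^{\alpha}.
\]
\end{definition}

The cases $\alpha=1$ and $\alpha=2$ are the p-median and k-medoids objectives of \cite{DNT}. The problem solved there is $\Med(E,E)$ for a 2d PF $E$. Our question concerns $\Med(P,\PF(P))$ for an arbitrary finite set $P$.

The algorithm handles a more general objective, in which each client $z$ has its own non-decreasing function $\varphi_z:\RR_+\to\RR$:
\begin{equation}\label{eqCost}
\cost(S)=\sum_{z\in C}\ \min_{s\in S}\ \varphi_z(d(z,s)).
\end{equation}
As in \cite{DNT}, arithmetic operations, comparisons and evaluations of a cost $\varphi_z(d(z,s))$ take unit time. For $\alpha=2$ and rational coordinates, all the numbers computed are rationals of polynomial size.

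\section{State-of-the-art}

\subsection{The planar p-median problem}

The planar p-median problem is NP-hard, whether the medians are input points \cite{Papa} or free points \cite{MS}. With a finite set of sites, Cohen-Addad, de Mesmay, Rotenberg and Roytman \cite{Bane} solve it in $N\cdot M^{O(\sqrt K)}$ time, using separators of Voronoi diagrams in the manner of Marx and Pilipczuk \cite{MP}. Under the Exponential Time Hypothesis (ETH), they prove a matching planar lower bound for the variant where a client may pay a penalty instead of being served. Theorem \ref{thHard} gives this bound without penalties, with clients and sites that each form a monotone sequence.

On a line, the problem is polynomial \cite{HT}. Polynomial algorithms are also known, for several distances, when the clients are arbitrary and the centers are constrained to a line \cite{GZ,WZ}. These are the closest results to ours in which the clients are unrestricted. They use the fact that a center competes only with its two neighbors on the line, which fails on a curved PF. For points in convex position, Tkachenko and Wang \cite{TW} solve discrete k-center and related problems by DP. A PF need not be in convex position, and can have any number of inflections.

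\subsection{Selecting points in Pareto fronts}

Besides \cite{DNT}, polynomial algorithms are known for k-center clustering of a 2d PF, also called the distance-based representative skyline \cite{Cabello,Tao}. The dominated points play no part in these objectives. Lin, Yuan, Zhang and Zhang \cite{Lin} do take them into account: they select $K$ non-dominated points that together dominate as many points as possible, by DP in dimension two. Their objective involves no distances. We know of no earlier study of $\Med(P,\PF(P))$.

\subsection{Tools from computational geometry}

The trees of section 4 describe the part of a Delaunay triangulation of the selected sites that lies above the polygonal line joining them. Their recursive construction is standard \cite{Anglada}, and so is DP over the chords of a polygon \cite{Klincsek}. Naiman and Wynn \cite{NW} and Edelsbrunner \cite{Edels} proved short inclusion-exclusion formulas indexed by a whole Delaunay triangulation. Proposition \ref{propDecomp} is a formula of this type. The new fact is that, when no client dominates a site, the triangles below the polygonal line can be ignored.

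Section 7 starts from the Grid Tiling problem \cite{Cygan}, as does the planar bound of \cite{Bane}. Its use of non-crossing chords is inspired by results on the realization of graphs by Delaunay triangulations and inscribed polyhedra \cite{DMS,Dill}. The hardness of Grid Tiling is the only external result needed in our proofs.

\section{Intermediate results}

In sections 4 to 6, the sites form a 2d PF $s_1\prec\dots\prec s_M$, with $s_i=(x_i,y_i)$, and one of the following hypotheses holds:
\begin{itemize}
\item[(H1)] no client strictly dominates a site;
\item[(H2)] the PF of the sites is convex.
\end{itemize}

Let $\Delta>0$ be such that $C\cup F\subset[-\Delta,\Delta]^2$. We add two sentinels $s_0=(-2\Delta,\Delta')$ and $s_{M+1}=(\Delta',-2\Delta)$, with $\Delta'\geqslant5\Delta$. Then $s_0\prec s_1$ and $s_M\prec s_{M+1}$, and all the sites are strictly below the segment $[s_0,s_{M+1}]$. Each client is at distance at least $4\Delta$ from the sentinels, so it is closer to every site than to them. Under (H2), we take $\Delta'$ large enough for $s_0,\dots,s_{M+1}$ to be convex. This is possible because the first slope tends to $-\infty$ and the last one tends to $0$ as $\Delta'$ grows.

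For $i\in\iv0{M+1}$, we write $D_i(z)=d(z,s_i)^2$ and, if $z$ is a client, $f_i(z)=\varphi_z(d(z,s_i))$. The argument $z$ is omitted when it is fixed. Note that $f_i<f_j$ implies $D_i<D_j$.

\subsection{Distances to three sites}

Seen from a point of the PF, the distances increase in both directions along the PF \cite{DNT}. This is false for a dominated point. The squared distances from $(5,5)$ to $(0,4)\prec(1,1)\prec(4,0)$ are $26$, $32$ and $26$. We first determine when such a peak can occur.

A \emph{triple} is a sequence $(a,c,b)$ with $0\leqslant a<c<b\leqslant M+1$, and $c$ is its \emph{apex}. The triple is \emph{convex} if $s_c$ is strictly below the segment $[s_a,s_b]$. In that case, $\Gamma(a,c,b)$ denotes the circle through the three points, and $\xi(a,c,b)$ the abscissa of its center. A point is \emph{inside} a circle if it belongs to the open disk.

For any triple, consider the positive numbers
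\[
p=x_c-x_a,\qquad q=y_a-y_c,\qquad p'=x_b-x_c,\qquad q'=y_c-y_b,
\]
and let $\kappa=qp'-pq'$. Comparing the slopes $-q/p$ and $-q'/p'$ shows that the triple is convex if and only if $\kappa>0$. For every $z\in\RR^2$,
\begin{align*}
D_c-D_a&=-2p(x_z-x_c)+2q(y_z-y_c)-(p^2+q^2),\\
D_c-D_b&=2p'(x_z-x_c)-2q'(y_z-y_c)-(p'^2+q'^2).
\end{align*}
Hence there are $\omega,\omega'>0$, independent of $z$, such that
\begin{align}
q'(D_c-D_a)+q(D_c-D_b)&=2\kappa(x_z-x_c)-\omega,\label{eqX}\\
p'(D_c-D_a)+p(D_c-D_b)&=2\kappa(y_z-y_c)-\omega'.\label{eqY}
\end{align}

\begin{lemma}[Peaks are convex]\label{lemPeak}
If a client $z$ and a triple $(a,c,b)$ satisfy $D_c>\max(D_a,D_b)$, then the triple is convex.
\end{lemma}

\begin{proof}
By (\ref{eqX}) and (\ref{eqY}), $\kappa(x_z-x_c)>0$ and $\kappa(y_z-y_c)>0$. In particular, $\kappa\neq0$. If $\kappa<0$, then $z$ strictly dominates $s_c$, which contradicts (H1). Under (H2), no triple has $\kappa<0$.
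\end{proof}

This lemma is the only place where (H1) or (H2) is used.

\begin{lemma}\label{lemXi}
Let $(a,c,b)$ be a convex triple, and let $z\in\RR^2$.
\begin{itemize}
\item[(i)] If $x_z\geqslant\xi(a,c,b)$, then $D_c\geqslant\min(D_a,D_b)$.
\item[(ii)] If $x_z<\xi(a,c,b)$, then $D_c<\max(D_a,D_b)$.
\item[(iii)] If a circle with center $z$ passes through $s_a$ and $s_b$, then $s_c$ is inside it if and only if $x_z<\xi(a,c,b)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both sides of (\ref{eqX}) vanish at the center of $\Gamma(a,c,b)$. The right-hand side is thus $2\kappa(x_z-\xi(a,c,b))$, with $\kappa>0$. This gives (i) and (ii). Statement (iii) is the case $D_a=D_b$.
\end{proof}

\subsection{Ordered trees}

\begin{definition}[Ordered trees]
Let $0\leqslant a<b\leqslant M+1$. A \emph{tree on $(a,b)$} is either empty, or made of a convex triple $(a,c,b)$, its \emph{root}, together with a tree on $(a,c)$ and a tree on $(c,b)$. The roots of the non-empty subtrees are the \emph{children} of $(a,c,b)$. A tree is \emph{ordered} if $\xi(\tau')\leqslant\xi(\tau)$ for each of its triples $\tau$ and each child $\tau'$ of $\tau$.
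\end{definition}

The triples of a tree on $(a,b)$ have distinct apexes, all in $\iv{a+1}{b-1}$. Being ordered is a local condition, which a DP algorithm can enforce. It has the following global consequence.

\begin{lemma}\label{lemEmpty}
Let $\TT$ be an ordered tree with root $(a,c,b)$. For each apex $e$ of $\TT$, the triple $(a,e,b)$ is convex and $s_e$ is not inside $\Gamma(a,c,b)$.
\end{lemma}

\begin{proof}
We use induction on the size of $\TT$. The case $e=c$ is clear. Suppose that $e$ is an apex of the left subtree, whose root is $(a,c',c)$. The right subtree is treated in the same way. By induction, $(a,e,c)$ is convex and $s_e$ is not inside $\Gamma(a,c',c)$. Lemma \ref{lemXi}(iii) and the ordering give
\[
\xi(a,e,c)\leqslant\xi(a,c',c)\leqslant\xi(a,c,b).
\]
The circle $\Gamma(a,c,b)$ also passes through $s_a$ and $s_c$, so $s_e$ is not inside it, by Lemma \ref{lemXi}(iii) again. Lastly, $s_e$ is strictly below $[s_a,s_c]$, which lies below $[s_a,s_b]$.
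\end{proof}

\begin{prop}\label{propExist}
Every subset $I\subset\iv1M$ is the set of apexes of an ordered tree on $(0,M+1)$.
\end{prop}

\begin{proof}
We prove by induction on $|I|$ that, if $I\subset\iv{a+1}{b-1}$ and $(a,e,b)$ is convex for all $e\in I$, then $I$ is the set of apexes of an ordered tree on $(a,b)$. This applies to $(a,b)=(0,M+1)$ by the choice of the sentinels.

Suppose $I\neq\emptyset$. Choose $c\in I$ maximizing $\xi(a,c,b)$, and let $\Gamma=\Gamma(a,c,b)$. By Lemma \ref{lemXi}(iii), no $s_e$ with $e\in I$ is inside $\Gamma$. Let $e\in I$ with $e<c$. If $s_e$ were on or above $[s_a,s_c]$, it would be a point of the triangle $s_as_cs_b$ other than a vertex, and so it would be inside $\Gamma$. Hence $(a,e,c)$ is convex. Likewise, $(c,e,b)$ is convex for $e\in I$ with $e>c$.

The induction hypothesis provides ordered trees on $(a,c)$ and $(c,b)$ for these two parts of $I$. The sites at the apexes of their roots are not inside $\Gamma$. By Lemma \ref{lemXi}(iii), these roots have $\xi\leqslant\xi(a,c,b)$, so the resulting tree is ordered.
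\end{proof}

\subsection{Cost of a selection}

We write $t^+=\max(t,0)$. The \emph{gain} of a convex triple is the saving obtained by adding $s_c$ to the pair $\{s_a,s_b\}$:
\begin{equation}\label{eqGain}
g(a,c,b)=\sum_{z\in C}\big(\min(f_a(z),f_b(z))-f_c(z)\big)^+.
\end{equation}
The gain $g(\TT)$ of a tree is the sum of the gains of its triples. Each gain is summed over all the clients and ignores the other selected sites. The next proposition shows that, in an ordered tree, no saving is counted twice.

\begin{prop}[Decomposition of the cost]\label{propDecomp}
Let $\TT$ be a non-empty ordered tree on $(0,M+1)$, and let $S$ be the set of sites indexed by its apexes. Then
\[
\cost(S)=\cost(\{s_0,s_{M+1}\})-g(\TT).
\]
\end{prop}

\begin{proof}
Fix a client $z$. Let $I$ consist of the apexes of $\TT$, together with $0$ and $M+1$. For $a<b$ in $I$, define
\[
m_{a,b}=\min_{i\in I\cap\iv ab}f_i,\qquad G_{a,b}=\min(f_a,f_b)-m_{a,b}\geqslant0.
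\]
Let $(a,c,b)$ be a triple of $\TT$. We first prove
\begin{equation}\label{eqShield}
G_{a,c}>0\ \Longrightarrow\ m_{c,b}\geqslant\min(f_a,f_c),
\qquad\quad
G_{c,b}>0\ \Longrightarrow\ m_{a,c}\geqslant\min(f_c,f_b).
\end{equation}
Suppose that the first implication fails. There are then $e,e'\in I$, with $a<e<c<e'\leqslant b$, such that $\max(f_e,f_{e'})<\min(f_a,f_c)$. Hence
\begin{equation}\label{eqContra}
\max(D_e,D_{e'})<\min(D_a,D_c).
\end{equation}
By Lemma \ref{lemEmpty} applied to the left subtree, $s_e$ is strictly below $[s_a,s_c]$. By Lemma \ref{lemPeak}, $s_c$ is strictly below $[s_e,s_{e'}]$. These two segments therefore meet at a point $v$, with abscissa between $x_e$ and $x_c$.

Let $o$ and $r$ be the center and radius of $\Gamma(a,c,b)$. The function $\psi(w)=d(w,z)^2-d(w,o)^2+r^2$ is affine in $w$. We have $\psi(s_a)=D_a$ and $\psi(s_c)=D_c$. Neither $s_e$ nor $s_{e'}$ is inside the circle, by Lemma \ref{lemEmpty} or because $e'=b$. Thus $\psi(s_e)\leqslant D_e$ and $\psi(s_{e'})\leqslant D_{e'}$. Since $v$ lies on both segments,
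\[
\min(D_a,D_c)\leqslant\psi(v)\leqslant\max(D_e,D_{e'}),
\]
which contradicts (\ref{eqContra}). The second implication is proven in the same way, with $a\leqslant e'<c<e<b$ and the segments $[s_{e'},s_e]$ and $[s_c,s_b]$.

We now deduce
\begin{equation}\label{eqRec}
G_{a,b}=G_{a,c}+G_{c,b}+\big(\min(f_a,f_b)-f_c\big)^+ .
\end{equation}
The last term equals $\min(f_a,f_b)-\min(f_a,f_c,f_b)$. If $G_{a,c}=G_{c,b}=0$, then $m_{a,b}=\min(f_a,f_c,f_b)$ and (\ref{eqRec}) holds. By (\ref{eqShield}), $G_{a,c}>0$ implies $m_{c,b}>m_{a,c}$, and $G_{c,b}>0$ implies the opposite inequality. So at most one of them is positive. If $G_{a,c}>0$, then $m_{a,b}=m_{a,c}$ and $f_b\geqslant m_{c,b}\geqslant\min(f_a,f_c)$. The right-hand side of (\ref{eqRec}) is then
\[
\big(\min(f_a,f_c)-m_{a,b}\big)+0+\big(\min(f_a,f_b)-\min(f_a,f_c)\big)=G_{a,b}.
\]
The case $G_{c,b}>0$ is symmetric.

An empty subtree on $(a,b)$ has $G_{a,b}=0$. Unfolding (\ref{eqRec}) thus shows that $G_{0,M+1}$ is the contribution of $z$ to $g(\TT)$. Since the sentinels are farther from $z$ than every site, $m_{0,M+1}$ is the contribution of $z$ to $\cost(S)$. Summing over the clients ends the proof.
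\end{proof}

\section{Computing efficiently the gains of the triples}

Evaluating (\ref{eqGain}) separately for each triple would take $O(M^3N)$ time. The gains can instead be read from partial sums that involve only two sites. For $i\leqslant j$ and $\xi\in\RR$, let
\[
A_{i,j}(\xi)=\sum_{z\in C,\ x_z<\xi}\min(f_i(z),f_j(z)).
\]

\begin{prop}\label{propGain}
For a convex triple $(a,c,b)$ and $\xi=\xi(a,c,b)$,
\[
g(a,c,b)=A_{a,b}(\xi)-A_{a,c}(\xi)-A_{c,b}(\xi)+A_{c,c}(\xi).
\]
\end{prop}

\begin{proof}
A client with $x_z\geqslant\xi$ has $f_c\geqslant\min(f_a,f_b)$ by Lemma \ref{lemXi}(i), and contributes to neither side. A client with $x_z<\xi$ has $f_c\leqslant\max(f_a,f_b)$ by Lemma \ref{lemXi}(ii). Suppose that this maximum is $f_b$, the other case being symmetric. The contribution to the right-hand side is $f_a-\min(f_a,f_c)-f_c+f_c=(f_a-f_c)^+$, as in (\ref{eqGain}).
\end{proof}

The same number $\xi$ thus determines where a triple may be placed in a tree and which clients enter its gain. One sweep by increasing $\xi$ serves both purposes.

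\section{Dynamic Programming algorithm and complexity results}

\subsection{The DP algorithm}

By Propositions \ref{propExist} and \ref{propDecomp}, an optimal selection is given by an ordered tree on $(0,M+1)$ with $K$ triples and maximum gain. Algorithm 1 computes this gain.

\begin{figure}[ht]
\centering
\begin{tabular}{l}
\hline
\textbf{Algorithm 1: optimal selection of $K$ sites in a 2d PF}\\
\hline
\textbf{Input:} clients $C$, sites $s_1\prec\dots\prec s_M$ satisfying (H1) or (H2), and $K\in\iv1M$\\[3pt]
add the sentinels, and sort the clients by abscissa\\
sort the convex triples $(a,c,b)$ by increasing $\xi$, breaking ties by increasing $b-a$\\
set $A_{i,j}=0$ for all $i\leqslant j$\\
set $V_{a,b,0}=0$ and $V_{a,b,k}=-\infty$ for all $a<b$ and $k\in\iv1K$\\[3pt]
\textbf{for} each convex triple $(a,c,b)$, in the sorted order\\
\quad \textbf{while} there is an unread client, and the first one $z$ has $x_z<\xi(a,c,b)$\\
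\qquad read $z$, and add $\min(f_i(z),f_j(z))$ to $A_{i,j}$ for all $i\leqslant j$\\
\quad \textbf{end while}\\
\quad $g:=A_{a,b}-A_{a,c}-A_{c,b}+A_{c,c}$\\
\quad \textbf{for} $k=1$ to $K$\\
\qquad $V_{a,b,k}:=\max\Big(V_{a,b,k},\ g+\max_{l\in\iv0{k-1}}\big(V_{a,c,l}+V_{c,b,k-1-l}\big)\Big)$\\
\quad \textbf{end for}\\
\textbf{end for}\\[3pt]
\textbf{return} $\cost(\{s_0,s_{M+1}\})-V_{0,M+1,K}$\\
\hline
\end{tabular}
\end{figure}

\begin{prop}[Bellman invariant]\label{propBellman}
After each iteration of the main loop, and for $k\geqslant1$, $V_{a,b,k}$ is the maximum gain of an ordered tree on $(a,b)$ with $k$ triples whose root has been processed. It is $-\infty$ if there is no such tree.
\end{prop}

\begin{proof}
The property holds before the first iteration. Consider the iteration of $\tau=(a,c,b)$. The computed value $g$ is $g(\tau)$, by Proposition \ref{propGain}. An ordered tree with root $\tau$ is obtained by choosing independently an ordered tree on $(a,c)$ and one on $(c,b)$, each of them empty or with a root $\tau'$ such that $\xi(\tau')\leqslant\xi(\tau)$. Since $c-a$ and $b-c$ are smaller than $b-a$, this inequality holds exactly when $\tau'$ precedes $\tau$ in the sorted order. The second argument of the outer maximum is therefore the best gain of an ordered tree with root $\tau$ and $k$ triples. Pairs other than $(a,b)$ are not affected.
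\end{proof}

\subsection{Complexity results}

\begin{theorem}\label{thPoly}
Let $C$ be a set of $N$ clients in $\RR^2$, and let the $M$ sites form a 2d PF $F$. Suppose that no client strictly dominates a site, or that $F$ is convex or concave. Then a selection of $K$ sites minimizing (\ref{eqCost}) can be computed in
\[
O\big(N\log N+M^2N+M^3(K^2+\log M)\big)
\]
time and $O(N+M^3+K^2M^2)$ memory space. In particular, these bounds hold for $\Med(P,\PF(P))$, for all $\alpha>0$ and every set $P$ of $N$ points in the plane, with $M=|\PF(P)|$.
\end{theorem}

\begin{proof}
The isometry $z\mapsto-z$ turns a concave PF into a convex one, so we may assume (H1) or (H2). Algorithm 1 returns the optimal cost by Propositions \ref{propExist}, \ref{propDecomp} and \ref{propBellman}. To obtain a selection, we store with each finite value $V_{a,b,k}$ the apexes of a tree attaining it. When the value is improved, its list is replaced by a copy of the two lists used, together with $c$.

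Sorting takes $O(N\log N+M^3\log M)$ time. Each client is read at most once, in $O(M^2)$ time. Each of the $O(M^3)$ triples takes $O(K^2)$ further time, including the copies. The memory holds the clients, the triples, and $O(KM^2)$ lists of at most $K$ indexes. Lastly, $C=P$ and $F=\PF(P)$ satisfy (H1) by definition.
\end{proof}

The functions $\varphi_z$ allow weighted clients, and penalties for unserved clients. They also give the min-max version of the problem.

\begin{corollary}
Under the hypotheses of Theorem \ref{thPoly}, a selection $S$ minimizing $\max_{z\in C}\min_{s\in S}d(z,s)$ can be found in polynomial time. This remains true if a prescribed number of clients may be discarded.
\end{corollary}

\begin{proof}
Let $\varphi_z(t)=0$ for $t\leqslant r$, and $\varphi_z(t)=1$ otherwise. Theorem \ref{thPoly} gives the least number of clients left uncovered with radius $r$. It remains to run a binary search on $r$ among the $MN$ distances between clients and sites.
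\end{proof}

\section{NP-hard cases}

This section shows that Theorem \ref{thPoly} does not extend to arbitrary clients, even if the PF has just two convex pieces, and that the roles of clients and sites cannot be exchanged. We consider two classes of instances:
\begin{itemize}
\item[(A)] The sites form a 2d PF which splits into a convex prefix and a convex suffix. The clients are totally ordered by strict dominance.
\item[(B)] The clients are the non-dominated points of $C\cup F$, and the sites are its dominated points. The sites are totally ordered by strict dominance.
\end{itemize}
In both classes, the clients are distinct and unweighted.

An instance of \emph{Grid Tiling} is a $k\times k$ array of cells, each containing a non-empty list of distinct pairs from $\iv1n^2$. A \emph{tiling} chooses one pair per cell, so that adjacent cells of a column agree on the first component, and adjacent cells of a row agree on the second. Deciding whether a tiling exists is W[1]-hard in $k$. Under ETH, it cannot be done in $\Phi(k)\,n^{o(k)}$ time for any computable function $\Phi$ \cite[Theorem 14.28]{Cygan}. The proof is a polynomial reduction from finding a $k$-clique in a graph with $n$ vertices. It therefore also gives NP-hardness with $n$ written in unary, and we may assume $2\leqslant k\leqslant n$.

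We first lay out the grid along a line, then encode it in a model with quadratic costs, and finally realize these costs by distances.

\subsection{Laying out the grid}

We order the cells row by row, traversing consecutive rows in opposite directions. Each cell receives five consecutive \emph{positions} in $\iv1K$, where $K=5k^2$. Some pairs of positions are \emph{links}:
\begin{itemize}
\item The fifth position of a cell is linked to the first position of the next cell, if both cells are in the same row. This link tests the second component, and has \emph{side} $+1$.
\item The fourth position of a cell of row $i<k$ is linked to the second position of the cell of row $i+1$ in the same column. This link tests the first component, and has side $(-1)^i$.
\end{itemize}
An \emph{arc} is either a link, or a singleton $\{b\}$ for a position $b$ in no link. Singletons have side $+1$. Each position $b$ belongs to exactly one arc $e(b)$, whose side is denoted $\sigma_b$.

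The intervals $I_e=[\min e,\max e]$ of two arcs of the same side are nested or disjoint. Indeed, singletons and row links have no position in their interior. The links between rows $i$ and $i+1$ are nested, and the other column links of the same side lie in other rows. For each arc $e$, define the quadratic polynomials
\[
\pi_e(u)=\big(u-\min e+\tfrac12\big)\big(u-\max e-\tfrac12\big),\qquad Q_e=\sum_{e'}\pi_{e'},
\]
where the sum is over the arcs $e'$ of the same side as $e$ with $I_{e'}\supseteq I_e$.

\begin{lemma}\label{lemArc}
If $b$ is a position and $e\neq e(b)$ is an arc of side $\sigma_b$, then $Q_e(b)\geqslant Q_{e(b)}(b)+\frac14$.
\end{lemma}

\begin{proof}
Consider the arcs $e'$ of side $\sigma_b$. We have $\pi_{e'}(b)\leqslant-\frac14$ if $b\in I_{e'}$, and $\pi_{e'}(b)\geqslant\frac14$ otherwise. Since $b$ is an endpoint of $I_{e(b)}$ and of no other interval, $b\in I_{e'}$ is equivalent to $I_{e'}\supseteq I_{e(b)}$. Thus $Q_{e(b)}(b)$ is the sum of all the negative terms $\pi_{e'}(b)$. The sum $Q_e(b)$ runs over a different set of arcs, so it omits a negative term or includes a positive one.
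\end{proof}

The next identity tests an equality by means of minima. Let $J=2n^2$ and $\theta=(2J+1)/4$.

\begin{lemma}\label{lemSum}
For all integers $\lambda,\lambda'$ with $|\lambda-\lambda'|\leqslant J$,
\[
\sum_{j=-J}^{J}\min(\lambda+j,\lambda')+(\lambda-\theta)^2+(\lambda'-\theta)^2=\frac{(\lambda+\lambda')^2}{2}+\frac18 .
\]
\end{lemma}

\begin{proof}
We have $2\min(\lambda+j,\lambda')=\lambda+\lambda'+j-|\lambda-\lambda'+j|$, and $\sum_j|\lambda-\lambda'+j|=(\lambda-\lambda')^2+J(J+1)$. The sum of the minima is thus $2\theta(\lambda+\lambda')-\frac12(\lambda-\lambda')^2-\frac12J(J+1)$. Adding the two squares gives the result, since $2\theta^2=\frac12J(J+1)+\frac18$.
\end{proof}

The pairs in each cell are indexed by integers $t\in\iv1{n^2}$. For each position $b$ and each index $t$ of its cell, we define a \emph{label} $\lambda_b(t)$:
\begin{itemize}
\item If $b$ is the smaller end of a link, it is the tested component of the $t$-th pair. If $b$ is the larger end, it is the opposite of this component.
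\item If $b$ is the third position of its cell, it is $\sum_{b'}(\lambda_{b'}(t)-\theta)^2$, summed over the linked positions $b'$ of the cell.
\item Otherwise, it is $0$.
\end{itemize}
For a choice of one index $t_b$ at each position, write $\lambda_b=\lambda_b(t_b)$, and set
\begin{align*}
\Psi_0&=\sum_{\text{links }\{b<b'\}}\Big(\sum_{j=-J}^J\min(\lambda_b+j,\lambda_{b'})-\frac18\Big)+\sum_{\text{third positions }b}\lambda_b,\\
\Psi&=\Psi_0+\frac W2\sum_{b,\,b+1\text{ in the same cell}}(t_b-t_{b+1})^2 .
\end{align*}
Here $W$ is a fixed power of $n$ such that $W\geqslant2|\Psi_0|+1$ for all choices. A choice \emph{encodes a tiling} if the five indexes agree in each cell and the corresponding pairs form a tiling.

\begin{lemma}\label{lemPsi}
A choice that encodes a tiling has $\Psi=0$. Any other choice has $\Psi\geqslant\frac12$.
\end{lemma}

\begin{proof}
If the indexes disagree in some cell, then $\Psi\geqslant W/2-|\Psi_0|\geqslant\frac12$. Otherwise, the third positions supply exactly the squares of Lemma \ref{lemSum}, and $\Psi=\frac12\sum_{\text{links}}(\lambda_b+\lambda_{b'})^2$. Each integer $\lambda_b+\lambda_{b'}$ is the difference of the two components tested by the link.
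\end{proof}

\subsection{A model with quadratic costs}

Let $L=K+1$, let $\delta>0$ be a small parameter, and let $\eta=\delta^3$. For each position $b$ and each index $t$ of its cell, we create a \emph{model site} $(x,y)$ by
\begin{equation}\label{eqSite}
u=b+\delta t,\qquad h=Q_{e(b)}(u)-\delta\lambda_b(t),\qquad x=\sigma_bu,\qquad y=u^2-2Lu+\eta h.
\end{equation}
The model sites are thus close to two mirror-image parabolic pieces, one for each side.

A \emph{demand} is a function $\gamma(x,y)=\beta_2x^2+\beta_1x+\beta_0+\beta y$, with $\beta_2>0$ and $\beta\neq0$, together with a positive weight. The value $\val(S)$ of a set $S$ of $K$ model sites is the weighted sum, over the demands, of $\min_S\gamma$. We use two families of functions.

For $m\in[\frac12,K+\frac12]$, let $\gamma_m(x,y)=(1-\frac mL)x^2+\frac mLy+m^2$. At the model site (\ref{eqSite}), on either side,
\begin{equation}\label{eqLow}
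\gamma_m=(u-m)^2+\tfrac mL\eta h.
\end{equation}
For $\sigma=\pm1$ and a quadratic polynomial $Q$ with positive leading coefficient, let $\gamma_{\sigma,Q}(x,y)=(x^2-2L\sigma x-y)/\eta+Q(\sigma x)$. At the model site (\ref{eqSite}),
\begin{equation}\label{eqUp}
\gamma_{\sigma,Q}=
\begin{cases}
Q(u)-h&\mbox{if }\sigma_b=\sigma,\\
Q(-u)-h+4Lu/\eta&\mbox{otherwise.}
\end{cases}
\end{equation}
The first family will become clients below the front, which tie the two pieces together. The second will become clients above the front, each served from one piece only. The demands are the following:
\begin{enumerate}
\item For positions $b,b+1$ in the same cell: the functions $\gamma_m$ with $m=b+\frac12-\frac{\delta j}2$, for $j\in\iv{-J}J$, each of weight $W$; and the two functions $\gamma_m$ with $m=b-\delta\theta$ and $m=b+1+\delta\theta$, each of weight $W/\delta$.
\item For each link $e=\{b<b'\}$ of side $\sigma$: the functions $\gamma_{\sigma,Q}$ with $Q(u)=Q_e(u)+\delta j\,\frac{b'-u}{b'-b}$, for $j\in\iv{-J}J$, each of weight $1$.
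\item For each third position $b$: the function $\gamma_{+1,Q}$ with $Q=Q_{\{b\}}$, of weight $1$.
\end{enumerate}

\begin{prop}\label{propModel}
Let $\delta=n^{-c}$, for a large enough integer constant $c$. The model sites of each side then lie on the graph of a convex function of $x$. If a tiling exists, every set of $K$ model sites whose value is within $\delta/4$ of the minimum has one site at each position and encodes a tiling.
\end{prop}

\begin{proof}
In this proof, $O(\cdot)$ hides factors that are polynomial in $n$ and independent of $\delta$. On side $\sigma$, we have $y=x^2-2L\sigma x+\eta h$, with $h=O(1)$, and distinct sites have abscissas at least $\delta$ apart. The second divided differences are thus $1+O(\eta/\delta^2)>0$, which proves convexity.

Let $S$ have exactly one site at each position $b$, of index $t_b$. By (\ref{eqLow}), a demand of weight $W$ in item 1 attains its minimum at position $b$ or $b+1$. Its values there are $\frac14-\delta(t_b+\frac j2)+O(\delta^2)$ and $\frac14+\delta(t_{b+1}+\frac j2)+O(\delta^2)$. Its minimum is therefore
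\[
\tfrac14-\tfrac{\delta j}2+\delta\min(t_{b+1}+j,-t_b)+O(\delta^2).
\]
The two demands of weight $W/\delta$ contribute $W\delta\big((t_b+\theta)^2+(t_{b+1}-\theta)^2\big)+O(\delta^2)$. By Lemma \ref{lemSum}, with $\lambda=t_{b+1}$ and $\lambda'=-t_b$, the demands of the pair $b,b+1$ contribute in total a constant plus $\frac12W\delta(t_b-t_{b+1})^2+O(\delta^2)$.

By (\ref{eqUp}), a demand of item 2 has value $\delta(\lambda_b+j)+O(\delta^2)$ at position $b$, and $\delta\lambda_{b'}+O(\delta^2)$ at position $b'$. At the other positions of the same side, its value is at least $\frac14-O(\delta)$, by Lemma \ref{lemArc}. On the other side, it is at least $1/\eta-O(1)$. Its minimum is thus $\delta\min(\lambda_b+j,\lambda_{b'})+O(\delta^2)$. For the same reasons, a demand of item 3 has minimum $\delta\lambda_b$. Altogether,
\begin{equation}\label{eqVal}
\val(S)=v_0+\delta\Psi+O(\delta^2),
\end{equation}
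where $v_0=O(1)$ does not depend on $S$.

Any other set $S$ of $K$ model sites leaves some position $b$ empty. There is a demand $\gamma_m$ of weight $W/\delta$ with $|m-b|=\delta\theta$, and all the sites of $S$ have $|u-m|\geqslant\frac12$. The estimates above also show that every demand contributes at least $-O(\delta)$. Hence $\val(S)\geqslant W/(4\delta)-O(\delta)$.

We choose $c$ so that this last bound exceeds $v_0+1$ and the error in (\ref{eqVal}) is at most $\delta/10$. By Lemma \ref{lemPsi}, a set encoding a tiling has value at most $v_0+\delta/10$, and every other set has value at least $v_0+4\delta/10$.
\end{proof}

\subsection{From quadratic costs to distances}

\begin{prop}\label{propEmbed}
Let $\alpha>0$ be a fixed rational number. For each of the classes (A) and (B), one can construct, in time polynomial in $n$, an instance of $\Med$ in this class whose sites correspond one-to-one to the model sites, and whose optimal selections have a value within $\delta/4$ of the minimum of $\val$.
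\end{prop}

\begin{proof}
By completing the square, a demand $\gamma$ of weight $w$ satisfies
\[
w\gamma(x,y)=w'\big((x-X)^2-2Yy\big)+\mbox{constant},
\qquad w'=w\beta_2,\quad X=-\frac{\beta_1}{2\beta_2},\quad Y=-\frac{\beta}{2\beta_2}.
\]
The number of demands and the quantities $|x|$, $|y|$, $|X|$, $|Y|$, $1/|Y|$ and $w'$ are bounded by a polynomial in $n$. We make at most five approximations. Each changes the value of every selection by at most $\delta/50$, up to an additive constant independent of the selection. Each parameter below is an integer power of $n$, with an exponent that depends only on $\alpha$ and is chosen after the preceding ones.

\emph{Separating the demands.} We move the numbers $Y$ to distinct nearby non-zero points of a fine enough grid. They are then at inverse polynomial distance from each other and from $0$.

\emph{Flattening the sites.} For a small $\varepsilon>0$, each model site becomes the point $s=(x,\varepsilon y)$, and each demand becomes the point $z=(X,Y/\varepsilon)$. Then
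\[
d(z,s)^2=(Y/\varepsilon)^2+(x-X)^2-2Yy+\varepsilon^2y^2 .
\]
With $\nu=\frac\alpha2\varepsilon^{2-\alpha}$, Taylor's formula gives
\begin{equation}\label{eqTaylor}
d(z,s)^\alpha=|Y/\varepsilon|^\alpha+\nu\,|Y|^{\alpha-2}\big((x-X)^2-2Yy+O(\varepsilon^2)\big),
\end{equation}
where the hidden factor is polynomial in $n$ and independent of $\varepsilon$. We give $z$ the weight $w'|Y|^{2-\alpha}$. The weighted cost of a selection, divided by $\nu$, is then its value, up to a constant and an error $O(\varepsilon^2)$.

Call a pair of points \emph{flat} if their abscissas differ by more than their ordinates, and \emph{steep} if their ordinates differ by more than their abscissas. Let $z_0=(-2L,0)$. We also take $\varepsilon$ small enough for two further properties to hold. First, every pair among the sites and $z_0$ is flat. Second, every point $z$ forms a steep pair with each site, with $z_0$, and with each point coming from another demand, the vertical difference exceeding the horizontal one by at least $2$.

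\emph{Removing the weights.} For a large $\Lambda$, we replace each point $z$ by $\lceil\Lambda w'|Y|^{2-\alpha}\rceil$ unweighted copies, and we divide the cost by $\nu\Lambda$. By (\ref{eqTaylor}), the rounding changes the additive constant and creates an error $O(1/\Lambda)$.

\emph{Adding one client.} For class (B) only, we add the client $z_0$. Its cost is at most $(4L)^\alpha$, and we take $\Lambda$ large enough that $(4L)^\alpha/(\nu\Lambda)\leqslant\delta/50$.

\emph{Separating the copies.} We move the copies of each $z$ upwards, to distinct points of a vertical segment of length $\rho\leqslant1$. Their distances to the sites lie between $1$ and a polynomial in $n$. On this range, $t\mapsto t^\alpha$ has a polynomial Lipschitz constant, so an inverse polynomial $\rho$ is small enough. Now every pair of clients is steep, and so is every pair made of a site and a client other than $z_0$.

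The total error is at most $\delta/10$ for each selection. An optimal selection thus has a value within $\delta/5$ of the minimum. The instance has polynomial size and rational coordinates. It remains to apply a similarity, which does not change the optimal selections.

For class (A), we apply $(x,y)\mapsto(y+x,\,y-x)$. Flat pairs become comparable for $\prec$, and steep pairs become comparable for strict dominance. The map preserves the orientation of the plane and the left-to-right order of the sites. By Proposition \ref{propModel}, the sites of sides $-1$ and $+1$ therefore form a convex prefix and a convex suffix.

For class (B), we apply $(x,y)\mapsto(x+y,\,x-y)$. Steep pairs become comparable for $\prec$, and flat pairs become comparable for strict dominance. The image of $z_0$ strictly dominates all the sites, and no client is dominated.
\end{proof}

\begin{theorem}\label{thHard}
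Let $\alpha>0$ be a fixed rational number. On each of the classes (A) and (B), solving $\Med$ is NP-hard, and W[1]-hard in $K$. Under ETH, it cannot be done in $\Phi(K)\,(N+M)^{o(\sqrt K)}$ time for any computable function $\Phi$.
\end{theorem}

\begin{proof}
Given an instance of Grid Tiling, we construct the instance of Proposition \ref{propEmbed} and compute an optimal selection. By Proposition \ref{propModel}, this selection encodes a tiling if and only if a tiling exists. We have $K=5k^2$, and the construction takes time polynomial in $n$, with a degree independent of $k$. The three statements follow from the corresponding ones for Grid Tiling.
\end{proof}

\noindent\textbf{Remark}: The exponent $\sqrt K$ is optimal, by the algorithm of \cite{Bane}. Moreover, decreasing $\varepsilon$ brings all the slopes of the PF in class (A) as close to $-1$ as desired. The problem is thus polynomial for sites on a line, and NP-hard for sites on fronts arbitrarily close to a line.

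\section{Conclusion and perspectives}

For k-medoids and p-median clustering in the plane, it is enough that the medoids be non-dominated to obtain a polynomial algorithm. The points to be clustered can be arbitrary. Ordered trees replace the intervals of \cite{DNT}, and for a front of given size the running time is $O(N\log N)$. When clients may dominate sites, one convex piece of front is tractable and two are not. Serving a PF from dominated sites is also NP-hard. In both hard cases, the exponent $\sqrt K$ of the general planar problem is necessary under ETH.

Several questions remain open. Theorem \ref{thHard} does not settle $\Med(\PF(P),P)$, where the points of the front are available as sites together with the dominated points. Our reduction fails there, since opening a site among the distant clients would be very profitable. The cubic dependence on $M$ in Theorem \ref{thPoly} may be improvable. Lastly, section 4 relies on properties of circles, and it would be useful to extend it to the weighted Chebyshev distances that are common in multi-objective optimization.

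\end{document}
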